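# Doubly Logarithmic Regret in Games from Realized Payoffs Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who observe their mixed payoff vectors can keep their regret bounded in every finite game. We ask how much is lost when they take pure actions and observe only their own realized payoffs, and we find that the optimal worst-case regret over $T$ rounds is $\Theta(\log\log T)$. The upper bound comes from a deterministic, horizon-free algorithm with swap regret $K^{O(N)}\log\log T$, for $N$ players with $K$ actions each. It covers every two-player game, and every $N$-player game in which no proper group of players is unaffected by the rest. The lower bound holds already for expected external regret in $2\times2$ games, even with shared randomness.

## 1. Introduction

In a repeated game, the regret of a player measures how much better they could have done with a single fixed action. How slowly it can grow depends on the opponents and on the feedback. Abbadi, Laraki and Mertikopoulos [1] and Liu, Farina and Ozdaglar [14] showed that it need not grow at all, provided that everyone follows a suitable uncoupled rule and observes the expected payoff of each of their actions.

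The authors of [1] motivate this feedback assumption by noting that standard information-theoretic lower bounds would otherwise rule out constant regret. Those bounds, however, concern rewards that are noisy or chosen by an adversary. In self-play there is no adversary, and a fixed game has no noise unless the players introduce it. So the cost of dropping the assumption remains to be determined:

> *How much regret is unavoidable in self-play when each player sees only the payoff they receive?*

**Our contributions in the context of related work.** The conclusion of [1] is correct, but by a very narrow margin. Call a game *connected* if there is no nonempty proper set of players whose payoffs depend only on the actions taken within that set.

**Main Theorem (informal version).** *With realized payoffs as the only feedback, the players of any connected game, or any two-player game, can keep their swap regret below $K^{O(N)}\log\log T$ for all $T$. No algorithm achieves worst-case regret $o(\log\log T)$, even for external regret in $2\times2$ games.*

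With mixed payoff vectors, the $O(N^3\log^2K)$ bound of [1] has been improved to $O(\sqrt N\log K)$ [8, 17], and constant swap regret is also attainable [15]. All of these results use counterfactual payoffs.

Our feedback model is the completely uncoupled one of [6, 19], where the main concern is convergence to Nash equilibrium. In this model, bandit algorithms give regret of order $\sqrt T$ against any opponents [2]. In self-play one can do better by encoding payoffs in actions, an idea familiar from [5, 11] and from multi-player bandits [4]. If the players exchange their payoff tables to precision $1/T$ and then track a correlated equilibrium, their regret is $O(\log T)$. We know of no better published bound in this model.

| Work | Feedback | Dependence on $T$ |
|---|---|---|
| [1, 8, 14, 15, 17] | mixed payoff vector | $O(1)$ |
| Auer et al. [2] | realized payoff | $O(\sqrt T)$ |
| Exchange of tables (folklore), connected games | realized payoff | $O(\log T)$ |
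| This paper, connected or two-player games | realized payoff | $\Theta(\log\log T)$ |

**How the players TALK.** We call our algorithm *tilted actions with limited knowledge* (TALK). A public bit can cost a constant amount of regret, so the players can afford only $O(\log\log T)$ of them. This is enough to agree on a distribution of play to *relative* precision $1/\mathrm{polylog}\,T$. It is far too little to describe an equilibrium to precision $1/T$.

We show that the coarse description suffices until some player's lack of knowledge has affected their realized payoff about $\log T$ times. Those same rounds can then carry a whole payoff table to that player, encoded in the order of play, which regret does not register. Each such transfer gives some player a new table, so there are fewer than $N^2$ of them. This count is in the spirit of the fresh-label argument of [1].

TALK is a coordination protocol designed to identify the optimal rate. It needs noiseless payoffs, and we claim neither computational efficiency nor protection against players who depart from it.

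## 2. Preliminaries

### 2.1. General notation

Throughout, $N,K\ge2$ and logarithms are in base $2$. We write $X=O_*(Y)$ if $|X|\le K^{cN}Y$ for a universal constant $c$. For a measure $\mu$ and a function $g$ on a finite set, $\mu[g]=\sum_a\mu(a)g(a)$.

### 2.2. Finite games

The set of pure profiles is $\mathcal A=[K]^N$, and player $i$ has payoff table $u_i:\mathcal A\to[0,1]$. For $S\subseteq[N]$, we write $a_S\in\mathcal A_S$ for the actions of the players in $S$.

Player $j$ *influences* $i\ne j$ if $u_i$ differs on two profiles that differ only in the action of $j$. A game is connected exactly when this digraph is strongly connected. The condition is weaker than Young's interdependence [19], which requires every proper group to affect an outsider at *every* profile. Any game becomes connected after an arbitrarily small change to one payoff entry per player.

### 2.3. Feedback and regret

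Player $i$ initially knows $N$, $K$ and $i$. In round $t$, they choose $a_{i,t}\in[K]$ and observe only the number $u_i(a_t)$. We call such dynamics *payoff-based*. Randomized dynamics may also use a random seed, possibly shared, whose law does not depend on the game.

The swap regret of player $i$ is
$$\mathrm{Swap}_i(T)=\max_{\phi:[K]\to[K]}\sum_{t=1}^T\big[u_i(\phi(a_{i,t}),a_{-i,t})-u_i(a_t)\big].$$
The external regret $\mathrm{Reg}_i(T)\le\mathrm{Swap}_i(T)$ restricts the maximum to constant maps. Swap regret is subadditive over blocks of rounds, and one round contributes at most $1$.

## 3. Algorithm and main results

Play is divided into epochs of lengths $H_e=2^{2^{2^e}}$, $e=0,1,\dots$, and each epoch starts afresh. We describe an epoch of length $H$. Let $\bar u_i$ be $u_i$ rounded down to multiples of $1/H$, and set
$$g_{i\alpha\beta}(a)=\mathbf 1\{a_i=\alpha\}\,\big[\bar u_i(\beta,a_{-i})-\bar u_i(a)\big].$$
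We also fix
$$L=K^{c_0N}\log H,\qquad \rho=L^{-2},$$
where $c_0$ is a sufficiently large universal integer.

### 3.1. Teams, links and plans

The algorithm maintains public sets $\Gamma_i\ni i$ such that player $i$ knows $\bar u_j$ for every $j\in\Gamma_i$. Players with the same set form a *team*. Number the teams $S_1,\dots,S_n$ by nondecreasing size of their sets $\Gamma(S_k)$, and put
$$P_k=\{j:\Gamma_j\subsetneq\Gamma(S_k)\},\qquad V_k=P_k\cup S_k,\qquad U_k=[N]\setminus V_k.$$
Each of these sets is a union of teams. If $S_l\subseteq P_k$, then $l<k$ and $V_l\subseteq P_k$. Team $k$ knows the rounded tables of all players in $V_k$.

A *link* is a tuple $(l,i,a,a')$ such that:

- $\Gamma(S_l)\not\subseteq\Gamma_i$;
- the profiles $a$ and $a'$ agree outside $S_l$;
- $\bar u_i(a)\ne\bar u_i(a')$.

Thus team $l$ knows something that $i$ does not, and can make a choice that $i$ detects. For $i\in S_k$, the first condition is equivalent to $S_l\subseteq U_k$. The *capacity* of a distribution $p$ on $\mathcal A$ is
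$$m(p)=\max_{\text{links }(l,i,a,a')}\min\{p(a),p(a')\},$$
with $m(p)=0$ if there are no links.

Set $\rho_k=\rho^{4^{n-k}}$ for $0\le k\le n$, and $J=\lceil 2N\rho_0^{-1}\log(2H+K)\rceil$. A *plan* is a pair $(p,\tau)$, where:

- $\tau\in\{1,2,4,\dots,H\}$;
- $p=p_1\otimes\dots\otimes p_n$, and each $p_k$ is a distribution on $\mathcal A_{S_k}$ proportional to a vector with entries in $\{(1+\rho_0)^{-j}:j=0,\dots,J\}$.

A plan is *useful* if $\tau=H$ or $\tau\,m(p)\ge L/4$.

A *tilt* for team $k$ is a function $h$ of $a_{V_k}$ such that
$$\|h\|_\infty\le\rho_k,\qquad \sum_{b\in\mathcal A_{S_k}}p_k(b)\,h(a_{P_k},b)=0\quad\text{for all }a_{P_k}.$$

**Definition.** Team $k$ *accepts* $(p,\tau)$ if, for every function $f$ of $a_{P_k}$ with $\|f\|_\infty\le N\rho_{k-1}$, there is a tilt $h$ such that
$$\tau\,p\big[(1+f+h+\xi)\,g_{i\alpha\beta}\big]\le3\tag{1}$$
for all $i\in S_k$, all $\alpha,\beta\in[K]$, and all $\xi:\mathcal A\to\mathbb R$ satisfying
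$$\|\xi\|_\infty\le N\rho,\qquad \mathbb E_p[\xi\mid a_{V_k}]=0.\tag{2}$$

Here $f$ stands for the tilts of other teams that team $k$ can compute, and $\xi$ for the remaining ones. Acceptance depends only on public data and on the tables of the team's own members.

### 3.2. The algorithm

**Algorithm 1 (TALK, one epoch; stop as soon as $H$ rounds have been played).**

1. Play all profiles once, in a fixed order, so that each player learns their own table.
2. Each player $i$ broadcasts which pairs of profiles have equal $\bar u_i$. Set $\Gamma_i=\{i\}$.
3. Repeat the following stage:
   - (a) Each team broadcasts the set of plans that it accepts.
   - (b) Select the first useful plan $(p,\tau)$, in a fixed order, that all teams accept.
   - (c) Execute it for $\tau$ rounds, with each team applying its own tilt.
   - (d) If $\tau<H$, take the first link $(l,i,a,a')$ attaining $m(p)$. During (c), team $l$ sends $(\bar u_j)_{j\in\Gamma(S_l)}$ to $i$ over this link. Afterwards, replace $\Gamma_i$ by $\Gamma_i\cup\Gamma(S_l)$ and recompute the teams.

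Step 2 makes the links public. Broadcasts and executions are carried out through play alone, as specified in Appendices A and C.

### 3.3. Regret guarantees

**Theorem 1.** *There is a universal constant $c$ such that, if all players of a connected game follow TALK, then*
$$\mathrm{Swap}_i(T)\le K^{cN}\log\log T\qquad\text{for all }i\text{ and all }T\ge4.$$
*For $N=2$, a preamble of $3K^2$ rounds extends the guarantee to all games.*

**Theorem 2.** *Fix $N,K\ge2$ and $T\ge256$. For any payoff-based dynamics, possibly randomized and depending on $T$, there are a connected game, a player $i$ and a time $t\le T$ such that*
$$\mathbb E[\mathrm{Reg}_i(t)]\ge\frac{\log\log T-3}{80}.$$
*This remains true if every player knows their own table in advance.*

**Corollary 3.** *For fixed $N,K\ge2$,*
$$\inf_{\text{payoff-based dynamics}}\ \sup_{\text{connected games}}\ \max_{i,\ t\le T}\mathbb E[\mathrm{Reg}_i(t)]=\Theta(\log\log T).$$
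*The same holds for swap regret and, when $N=2$, for the supremum over all games.*

In particular, under TALK the empirical distribution of the realized profiles is an $O_*(\log\log T/T)$-approximate correlated equilibrium.

**Remark (dependence on $N$).** For deterministic dynamics, the constant in Theorem 1 must be exponential in $N$. Hart and Nisan [12, Theorem A] show that deterministically finding a $\frac12$-approximate correlated equilibrium of a binary-action game with payoffs in $\{0,1\}$ takes $2^{\Omega(N)}$ payoff queries. Replacing $u_i$ by $(3u_i+\mathbf 1\{a_{i-1}=1\})/4$, with cyclic indices, makes such a game connected and multiplies regret by $3/4$. A regret bound $C\log\log T$ would therefore solve their problem with $O(C^2)$ queries.

## 4. Proof overview

Theorem 1 rests on four observations.

1. **A set of plans is about as cheap to announce as one plan.** There are only $\mathrm{polylog}\,H$ plans, and acceptance is a semialgebraic condition on the team's tables. Hence only $\mathrm{polylog}\,H$ sets of accepted plans can occur, and step 3(a) takes $O_*(\log\log H)$ rounds. This is the counting argument used for VC dimension in [7].

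2. **A logarithmic barrier pays for what a player cannot see.** Consider an equilibrium regularized by a logarithmic barrier, as in [9], with payoffs weighted by a duration $t$. Over $t$ rounds, the regret for replacing $\alpha$ by $\beta$ is exactly $1-x_\alpha/x_\beta$. An event that is met $L$ times while playing $\beta$ occurs $Lx_\alpha/x_\beta$ times while playing $\alpha$. Misjudging its frequency by a relative error $\rho\ll1/L$ therefore costs less than the slack $x_\alpha/x_\beta$.

3. **Faint correlation absorbs the tilts of less informed teams.** An equilibrium of team $k$ can be extremely sensitive to the play of $P_k$, and those players cannot in general compute what team $k$ needs. We let team $k$ mix several equilibria, each a response to a slightly different law on $\mathcal A_{P_k}$. A small change in the true law then changes only the mixing weights. This is a use of the splitting idea of Aumann and Maschler [3].

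4. **The duration can be part of the fixed point.** We take $t=\min\{H,L/m(\pi)\}$, where $\pi$ is the equilibrium itself. No link then has expected count above $L$, so the second observation applies. Unless $t=H$, some link has expected count exactly $L$, which is enough to send the tables.

The last three observations combine into a single application of Brouwer's theorem (Proposition B.1). Executing the resulting plan costs $O_*(1)$ regret (Lemma C.2), so the dependence on $H$ comes entirely from the announcements.

Theorem 2 uses an inspection game. The inspector must inspect at a rate $\delta$ that appears only in the other player's payoffs, and learns nothing between inspections. There are about $\log T$ possible orders of magnitude for $\delta$, and each inspection reveals one bit. About $\log\log T$ inspections must therefore be timed before the right order of magnitude is known.

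## 5. Concluding remarks

Replacing mixed payoff vectors by a single realized payoff raises the optimal self-play regret from $\Theta(1)$ to $\Theta(\log\log T)$.

Connectivity is used only to implement broadcasts. If an outside channel carries $O_*(\log\log H)$ public bits, the same proof gives regret $O_*(1)$ throughout $H$ rounds of any finite game. Without such a channel, we do not know the optimal rate for disconnected games with three or more players. It is also open whether randomization permits regret $\mathrm{poly}(N,K)\log\log T$.

## Appendix A. Broadcasts and announcements

**Lemma A.1 (Broadcast).** *In a connected game where each player knows their own table, any designated player can send one bit to everyone in $N^2K^N$ rounds.*

*Proof.* Each player holds a flag. Initially all flags are down, except that the sender raises theirs if the bit is $1$.

A *call* by $j$ consists of $K^N$ rounds, indexed by $a\in\mathcal A$ in a fixed order. In round $a$, each $i\ne j$ plays $a_i$. Player $j$ plays $a_j$ if their flag is raised, and action $1$ otherwise. Player $i\neq j$ raises their flag if, in some round $a$, their payoff differs from $u_i(1,a_{-j})$. This happens exactly when $j$'s flag is raised and $j$ influences $i$.

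Let the players call in turn, for $N$ cycles. By strong connectivity, every flag then equals the bit. ∎

**Lemma A.2 (Short descriptions).** *The set of plans accepted by a team belongs to a public list of $2^{O_*(\log\log H)}$ sets.*

*Proof.* Since $\sum_k|\mathcal A_{S_k}|\le K^N$, the number of plans is
$$M\le(1+\log H)(J+1)^{K^N}.$$
As $\log(1/\rho_0)\le2\cdot4^N\log L$, this gives $\log M=O_*(\log\log H)$.

We use two standard facts.

- Take a first-order formula over the reals with three quantifier blocks, in which the number of variables, the number of polynomials and their degrees are at most $d$. It is equivalent to a quantifier-free formula with at most $2^{d^{O(1)}}$ polynomials, each of degree at most $2^{d^{O(1)}}$ [16].
- Any $s$ real polynomials of degree at most $\Delta$ in $d$ variables realize at most $(O(s\Delta))^d$ sign vectors in $\{-,0,+\}^s$ [18]; see [7] for the version that includes zeros.

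Acceptance is a formula $\forall f\,\exists h\,\forall\xi$ with $d=O_*(1)$. Its free variables are the team's tables and the parameters $p_1,\dots,p_n,\tau,\rho_{k-1},\rho_k,\rho$. Eliminate the quantifiers, and substitute the parameters of each of the $M$ plans. This yields $M\,2^{O_*(1)}$ polynomials of degree $2^{O_*(1)}$ in the $O_*(1)$ table entries, and their signs determine the set of accepted plans.

As the tables vary, at most $2^{O_*(1+\log M)}$ sets therefore arise. The list of these sets depends only on $N,K,H,k$ and the public sets $\Gamma_i$. ∎

In step 3(a), the first member of each team broadcasts an index in this list. By Lemma A.1, the step takes $O_*(\log\log H)$ rounds.

## Appendix B. Existence of an acceptable plan

**Proposition B.1.** *For every game and all sets $\Gamma_i\ni i$, some useful plan is accepted by every team.*

*Proof.* The constants hidden by $O_*$ in this proof do not depend on $c_0$. We may thus make any $O_*(1/L)$ quantity smaller than $1/(2K^N)$ by choosing $c_0$ large.

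**Step 1: barrier responses.** For $v\in[0,2]^K$ and $t\in[1,H]$, let $Q(t,v)$ be the maximizer of $t\langle x,v\rangle+\sum_\alpha\ln x_\alpha$ over the simplex. It is unique, interior and continuous in $(t,v)$.

At $x=Q(t,v)$, the quantity $tv_\alpha+1/x_\alpha$ does not depend on $\alpha$. Averaging against $x$ shows that it equals $t\langle x,v\rangle+K$. Hence
$$x_\alpha\ge\frac1{2H+K},\qquad t\,x_\alpha(v_\beta-v_\alpha)=1-\frac{x_\alpha}{x_\beta}.\tag{3}$$

**Step 2: the fixed point.** Let $D_k=|\mathcal A_{P_k}|$, which is $1$ if $P_k$ is empty. For each team $k$, each $c\in\mathcal A_{P_k}$ and each $i\in S_k$, introduce a mixed strategy $x_i^c$. From these, define
$$X_k^c=\bigotimes_{i\in S_k}x_i^c,\qquad \pi_k=\frac1{D_k}\sum_cX_k^c,\qquad \pi=\bigotimes_k\pi_k,\qquad t=\frac{L}{\max\{m(\pi),L/H\}}.$$
Note that $t\in[1,H]$ and $t\,m(\pi)\le L$.

Write $\pi_{-k}=\bigotimes_{l\ne k}\pi_l$ and $q_k^c(a)=1+\rho_k^2\,\mathbf 1\{a_{P_k}=c\}$. For $i\in S_k$, define $v_i^c\in[0,2]^K$ by
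$$v^c_{i\alpha}=(\pi_{-k}\otimes X_k^c)\big[q_k^c(a)\,\bar u_i(\alpha,a_{-i})\big].$$
The map $(x_i^c)\mapsto(Q(t,v_i^c))$ is a continuous self-map of a product of simplices. By Brouwer's theorem it has a fixed point, which we now fix.

Define measures $\lambda_k^c=q_k^c\cdot(\pi_{-k}\otimes X_k^c)$. For $i\in S_k$, the factor $q_k^c$ does not depend on $a_i$, so (3) gives
$$t\,\lambda_k^c[g_{i\alpha\beta}]=1-\frac{x^c_{i\alpha}}{x^c_{i\beta}}.\tag{4}$$

**Step 3: the plan.** By (3), every entry of $\pi_k$ is at least $(2H+K)^{-N}$. Round each entry up to a power of $(1+\rho_0)^{-1}$ and normalize, obtaining $p_k$. Let $\tau$ be the largest power of two not exceeding $t$.

Then $(p,\tau)$ is a plan, and $p_k/\pi_k\in[(1+\rho_0)^{-1},1+\rho_0]$ entrywise. In particular $p\ge\pi/2$. If $t=H$, then $\tau=H$. Otherwise $\tau\,m(p)\ge t\,m(\pi)/4=L/4$. So the plan is useful.

It remains to prove acceptance. Fix a team $k$, and drop the index $k$ from $P,V,U,D,X^c,q^c,\lambda^c$. Set $\sigma=\rho_k^2$, so that $\rho_{k-1}=\sigma^2$. Subscripts $P$ and $V$ on measures denote marginals.

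**Step 4: the tilt.** Let $f$ be a function of $a_P$ with $\|f\|_\infty\le N\sigma^2$. Define $\varepsilon$ on $\mathcal A_P$ by
$$(1+f)\,p_P=(1+\varepsilon)\,\pi_P.$$
Since $\rho_0\le\sigma^2$, we have $\varepsilon=O_*(\sigma^2)$. Put
$$w_c=\frac1{D+\sigma}+\frac1\sigma\left(\varepsilon(c)-\frac{\sum_b\varepsilon(b)}{D+\sigma}\right),\qquad \lambda=\sum_cw_c\lambda^c.$$
Then $Dw_c=1+O_*(\sigma)$, and in particular $w_c\in[\frac1{2D},\frac2D]$.

Summing the weights gives $\sum_cw_c=(D+\sum_b\varepsilon(b))/(D+\sigma)$. Consequently
$$\sum_cw_c\,q^c(a)=\sum_cw_c+\sigma w_{a_P}=1+\varepsilon(a_P),$$
which shows that $\lambda_P=(1+f)p_P$. Also, $Dw_cq^c=1+O_*(\sigma)$ for every $c$, so $\lambda=(1+O_*(\sigma))\pi$ entrywise.

Define $h$ by
$$\lambda_V=(1+f+h)\,p_V.$$
The identity for $\lambda_P$ says that $h$ has mean zero under $p_k$ for each $a_P$. Moreover $h=O_*(\rho_k^2)$, and $\rho_k\le L^{-2}$, so $\|h\|_\infty\le\rho_k$. Thus $h$ is a tilt.

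**Step 5: the teams in $U$ rarely affect the realized payoff.** Choose $b^*\in\mathcal A$ such that $b^*_{S_l}$ maximizes $\pi_l$ for every $l$. Fix $i\in S_k$, and let
$$B=\{a\in\mathcal A:\bar u_i(a)\ne\bar u_i(a_V,b^*_U)\}.$$
Take $a\in B$, and replace the actions of the teams in $U$ by those in $b^*$, one team at a time. The probability under $\pi$ never decreases along this path, and $\bar u_i$ changes at some step. That step is a link, so $\pi(a)\le m(\pi)$. Hence
$$t\,\pi(B)\le K^NL.\tag{5}$$

**Step 6: acceptance.** Fix $\alpha,\beta$ and a function $\xi$ satisfying (2). Set
$$g=g_{i\alpha\beta},\qquad g^\circ(a)=g(a_V,b^*_U),\qquad \mu=(1+f+h+\xi)\,p,\qquad \Theta=\sum_c\frac{x^c_{i\alpha}}{x^c_{i\beta}}.$$
By (4) and the bounds on $w_c$,
$$t\,\lambda[g]\le2-\frac{\Theta}{2D}.\tag{6}$$

By (2), we have $\mu_V=\lambda_V$, so $\mu[g^\circ]=\lambda[g^\circ]$. Both $\mu$ and $\lambda$ equal $(1+O_*(\rho))\pi$ entrywise. It follows that
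$$\mu[g]-\lambda[g]=(\mu-\lambda)[g-g^\circ]\le O_*(\rho)\,\pi\big[|g-g^\circ|\big].\tag{7}$$

Since payoffs lie in $[0,1]$,
$$|g-g^\circ|(a)\le\mathbf 1\{a\in B\}+\mathbf 1\{a_i=\alpha,\ (\beta,a_{-i})\in B\}.$$
The distribution $\pi$ is the average of the $D$ distributions $\pi^c=\pi_{-k}\otimes X^c$. Under $\pi^c$, the action $a_i$ has law $x_i^c$ and is independent of $a_{-i}$. Therefore
$$\pi^c\{a_i=\alpha,\ (\beta,a_{-i})\in B\}\le\frac{x^c_{i\alpha}}{x^c_{i\beta}}\,\pi^c(B)\le\frac{x^c_{i\alpha}}{x^c_{i\beta}}\,D\,\pi(B).$$
Averaging over $c$ gives $\pi[|g-g^\circ|]\le(1+\Theta)\,\pi(B)$.

Combining this with (5), (6), (7) and $\rho L=1/L$, we obtain
$$t\,\mu[g]\le2-\frac\Theta{2D}+O_*(1/L)\,(1+\Theta)\le2-\frac{\Theta}{2D}+\frac{1+\Theta}{2D}\le3.$$
Since $0<\tau\le t$, inequality (1) follows. The tilt $h$ did not depend on $i,\alpha,\beta$ or $\xi$, so team $k$ accepts the plan. ∎

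The players never compute this fixed point, which depends on all their tables. It only guarantees that step 3(b) finds a plan.

## Appendix C. Proof of the upper bound

### C.1. Executing a plan

**Lemma C.1 (Quota sequences).** *For every distribution $q$ on a finite set $E$, there is a sequence in $E$ such that, for all $s$ and all $y\in E$, the number of occurrences of $y$ among the first $s$ terms is within $|E|$ of $s\,q(y)$.*

*Proof.* At step $s$, choose the first $y$ maximizing $s\,q(y)$ minus its number of earlier occurrences. These quantities sum to $1$, so the largest is positive. After each step, all deficits are therefore greater than $-1$. They sum to $0$, so none exceeds $|E|$. ∎

**Lemma C.2 (Execution).** *A useful plan $(p,\tau)$ accepted by all teams can be played for $\tau$ rounds so that every player has swap regret $O_*(1)$ on every initial segment. If $\tau<H$, the message of step 3(d) is delivered during these rounds.*

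*Proof.* **Choice of tilts.** For $k=1,\dots,n$, put
$$f_k=\sum_{l:\,S_l\subseteq P_k}h_l.$$
This is a function of $a_{P_k}$, and $\|f_k\|_\infty\le N\rho_{k-1}$. The tilts that satisfy the acceptance condition for $f_k$ form a nonempty compact set. Let $h_k$ be its lexicographically least element. By induction, $h_k$ depends only on public data and on the rounded tables of $V_k$, so every member of team $k$ can compute it.

Set $\mu=(1+\sum_lh_l)\,p$, and let $\xi_k=\sum_{l:\,S_l\subseteq U_k}h_l$. Under $p$, each $h_l$ has mean zero conditionally on all actions outside $S_l$. Hence $\xi_k$ satisfies (2). Applying (1) to each team gives
$$s\,\mu[g_{i\alpha\beta}]\le3\qquad\text{for all }i,\alpha,\beta\text{ and }0\le s\le\tau.\tag{8}$$

**The schedule.** Give each *ticket* $(k,a)\in\{0,\dots,n\}\times\mathcal A$ the weight $p(a)/(n+1)$. If $\tau<H$, let $(l,i,b,b')$ be the chosen link. In that case add a ticket $\star$ of weight $m(p)/(n+1)$, and subtract half of this weight from each of $(0,b)$ and $(0,b')$.

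All players follow the public quota sequence for these weights, one ticket per round.

- On ticket $(0,a)$, they play $a$.
- On ticket $(k,a)$ with $k\ge1$, the players outside $S_k$ play as in $a$. Team $k$ plays the next term of a quota sequence for the law
$$p_k(\cdot)\,\big(1+(n+1)\,h_k(a_{P_k},\cdot)\big),$$
keeping a separate sequence for each ticket. This is a probability distribution, because $h_k$ is a tilt and $(n+1)\rho\le1$.
- On each successive pair of $\star$ tickets, the profiles played are $b,b'$ to send the bit $0$, and $b',b$ to send the bit $1$. Only team $l$ needs to know the bit. Once the message ends, the team sends zeros.

**Regret.** Consider the first $s\le\tau$ rounds and a profile $a$. By Lemma C.1, the tickets $(0,\cdot)$ and $\star$ together produce $a$ exactly
$$\frac{s\,p(a)}{n+1}+O_*(1)$$
times, whatever the message. For each $k\ge1$, the tickets $(k,\cdot)$ produce it
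$$\frac{s\,p(a)}{n+1}\big(1+(n+1)h_k(a)\big)+O_*(1)$$
times. In total, $a$ is played $s\,\mu(a)+O_*(1)$ times.

By (8), the sum of each $g_{i\alpha\beta}$ over these rounds is at most $O_*(1)$. Summing over $\alpha$ bounds the swap regret for the rounded payoffs. Passing from $\bar u_i$ to $u_i$ adds at most $s/H\le1$.

**Delivery.** If $\tau<H$, usefulness gives at least $L/(4(N+1))-O_*(1)$ tickets $\star$. The message has at most $NK^N(1+\log H)$ bits, so it fits when $c_0$ is large. The receiver knows which rounds carry $\star$. Since $\bar u_i(b)\ne\bar u_i(b')$ implies $u_i(b)\ne u_i(b')$, they read each bit from their own payoff. ∎

### C.2. Proof of Theorem 1

Consider an epoch of length $H$ in a connected game. Steps 1 and 2 take $O_*(1)$ rounds. In each stage, step 3(a) takes $O_*(\log\log H)$ rounds by Lemmas A.1 and A.2. Step 3(b) succeeds by Proposition B.1, and the execution contributes $O_*(1)$ swap regret by Lemma C.2.

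A stage with $\tau=H$ lasts until the epoch ends. Every other completed stage increases $\sum_i|\Gamma_i|$, which lies between $N$ and $N^2$. There are thus at most $N^2$ stages, and the swap regret on every initial segment of the epoch is $O_*(\log\log H)$.

Now let round $T\ge4$ lie in epoch $e$. We have $\log\log H_j=2^j$, and $T>H_{e-1}$ when $e\ge1$. Hence $2^e\le2\log\log T$, and
$$\mathrm{Swap}_i(T)\le\sum_{j\le e}O_*(2^j)=O_*(\log\log T).$$

Finally, let $N=2$. The players first play every profile once, so that each learns whether they are influenced by the other. Each then makes one call as in Lemma A.1, with their flag raised exactly when they are not influenced. After these $3K^2$ rounds, both know whether the game is connected: an uninfluenced player knows that it is not, and an influenced player can read the other's call.

If the game is connected, they run TALK. Otherwise, each uninfluenced player repeats an optimal action forever. An influenced player then faces a constant action, so they try their $K$ actions once and keep the best. In this case the swap regret is at most $3K^2+K$. ∎

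## Appendix D. Proof of the lower bound

**The games.** Say that player 1 *inspects* if $a_1\ne1$, and that player 2 *violates* if $a_2\ne1$. Let $I$ and $Z$ be the indicators of these two events. For $\delta\in(0,1)$, define the game $G_\delta$ by
$$u_1=\frac{1+I\,(2Z-1)}2,\qquad u_2=\frac{1+Z\,(\delta-I)+2\cdot\mathbf 1\{N\ge3,\ a_N=1\}}4,$$
and $u_i=\mathbf 1\{a_{i-1}=1\}$ for $i\ge3$. All payoffs lie in $[0,1]$.

Players 1 and 2 influence each other. For $N\ge3$, the influence graph also contains the cycle $2\to3\to\dots\to N\to2$. So $G_\delta$ is connected.

**Low regret determines the inspection rate.** Let $n_t=\sum_{s\le t}I_s$. External regret is at least the regret against any fixed mixed strategy. Comparing with inspection at probability $\delta$ gives
$$\mathrm{Reg}_1(t)\ge\sum_{s\le t}(\delta-I_s)\big(Z_s-\tfrac12\big).$$
For player 2 and each $z\in\{0,1\}$,
$$4\,\mathrm{Reg}_2(t)\ge\sum_{s\le t}(\delta-I_s)(z-Z_s).$$
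Adding the two inequalities and maximizing over $z$ shows that, along every sequence of play,
$$\mathrm{Reg}_1(t)+4\,\mathrm{Reg}_2(t)\ge\tfrac12\,|n_t-\delta t|.\tag{9}$$

**The inspector has few possible schedules.** Let $r=\lfloor\log\log T\rfloor-2\ge1$. Set
$$\delta_j=4^{-j},\qquad t_j=2r\,4^j\qquad(0\le j\le2^r).$$
Then $t_j\le2^{2^{r+2}}\le T$. Let $\theta$ be the time of the $r$-th inspection, with $\theta=\infty$ if there is none.

Fix the random seed. The table of player 1 is the same in all the games. Their payoff is $\frac12$ whenever they do not inspect, and it lies in $\{0,1\}$ when they do. A finite value of $\theta$ is therefore determined by the payoffs of the first $r-1$ inspections. Across all the games, $\theta$ takes at most $2^{r-1}$ finite values.

The intervals $(t_{j-1},t_j]$, $1\le j\le2^r$, are disjoint. So, for each seed, at most half of the indices $j$ satisfy $\theta\in(t_{j-1},t_j]$ in the game $G_{\delta_j}$. Averaging over the seed, there is an index $j\ge1$ such that, in $G_{\delta_j}$,
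$$\mathbb P(\theta\le t_{j-1})+\mathbb P(\theta>t_j)\ge\tfrac12.$$

**Conclusion.** On the first event, $n_{t_{j-1}}\ge r$ while $\delta_jt_{j-1}=r/2$. On the second, $n_{t_j}<r$ while $\delta_jt_j=2r$. One of the two events has probability at least $\frac14$. Hence, for some $t\in\{t_{j-1},t_j\}$,
$$\mathbb E\,|n_t-\delta_jt|\ge r/8.$$
By (9), $\mathbb E[\mathrm{Reg}_1(t)]+4\,\mathbb E[\mathrm{Reg}_2(t)]\ge r/16$. One of the two players therefore has expected regret at least $r/80\ge(\log\log T-3)/80$. This proves Theorem 2, and Corollary 3 follows from Theorems 1 and 2. ∎

The argument restricts only the observations of player 1. It therefore also applies when all other players observe the full action profile, as in the uncoupled model of [10].
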